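# Singular perturbation limits of regular nonlinear differential-algebraic equations of arbitrary index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which jumps of a differential-algebraic equation (DAE) $E(x)\dot x=F(x)$ are limits of solutions of ordinary differential equations $E_k(x)\dot x=F(x)$ with $E_k\to E$ in $\mathcal C^\infty$. The results are local and assume the regularity conditions of the geometric reduction method. Chen and Trenn constructed such an approximation for DAEs of index one with involutive $\ker E$. We first show that either hypothesis alone gives an exponentially accurate approximation from every point that admits an impulse-free jump. We then remove both hypotheses. A jump is a limit of solutions that stay in a compact set and have bounded length if and only if it is impulse-free. Moreover, every measurable rule selecting impulse-free jumps is realized, at almost every initial point, by a single sequence $E_k$. An index-two example shows that the convergence in this last statement cannot in general hold everywhere or be locally uniform.

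## 1. Introduction

This paper concerns the differential-algebraic equation
$$
\Xi:\quad E(x)\dot x=F(x), \tag{1}
$$
with smooth maps $E:X\to\mathbb R^{n\times n}$ and $F:X\to\mathbb R^n$ on an open set $X\subseteq\mathbb R^n$. Under standard regularity conditions, its $\mathcal C^1$-solutions fill a submanifold $M^*$. A state $x^-\notin M^*$ must jump to some $x^+\in M^*$ before it can evolve. A jump can be justified by replacing $E$ with a nearby invertible matrix, which represents neglected small parameters, and passing to the limit.

Chen and Trenn (2021) carried this out under two hypotheses: $\Xi$ has index one, and $\ker E$ is involutive. They showed that these hypotheses characterize the index-1 nonlinear Weierstrass form **(INWF)**
$$\dot\xi_1=F^*(\xi_1),\qquad 0=\xi_2 .$$
Their approximation theorem says that replacing the last equation by $-\epsilon\dot\xi_2=\xi_2$ recovers, as $\epsilon\to0$, the jump $(\xi_1,\xi_2)\mapsto(\xi_1,0)$ and the solution that follows it. This extends a linear construction of Mironchenko et al. (2015).

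Chen and Trenn (2022) then introduced *impulse-free* jumps, which follow curves tangent to $\ker E$, and used them for switched DAEs in Chen and Trenn (2023). This notion makes sense for every index and every kernel. To our knowledge, however, its justification by singular perturbations has rested on the **(INWF)**. The coordinate-free theory of Fenichel (1979) describes the limit of a given normally attracting perturbation. It does not say which jumps a given DAE can acquire in this way.

We prove the following near a regular point of (1).

- If the index is one, **or** if $\ker E$ is involutive, there is a perturbation affine in $\epsilon$ with error $O(e^{-t/\epsilon})$ from every point that admits an impulse-free jump (Theorem 3). For index one, these points form a full neighborhood.
- For **any index and any kernel**, the jumps produced by singular perturbations, with solutions of bounded length in a compact set, are exactly the impulse-free ones. Any measurable selection of such jumps is produced almost everywhere by one perturbation (Theorem 4, the main result).

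The perturbations in Theorem 4 are autonomous, add no states, and leave $F$ and all $\mathcal C^1$-solutions unchanged. They form a sequence rather than a family affine in $\epsilon$, and no rate is claimed for them.

The difficulty is that the curves along which different points must jump may cross, whereas orbits of an autonomous equation cannot. The nonholonomic transport results of Khesin and Lee (2009) and Agrachev and Caponigro (2009) use time-dependent fields, and the stabilizing feedbacks of Rifford and Trélat (2009) have a single target. We collect most initial points into thin disjoint tubes and estimate the loss through a divergence equation. The use of divergence to control almost all orbits is due to Rantzer (2001). The passage between families of paths and vector fields is familiar from optimal transport, see Santambrogio (2014).

Section 2 fixes the definitions. Section 3 removes one hypothesis at a time, and Section 4 removes both. Examples and conclusions follow in Sections 5 and 6.

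## 2. Notations and preliminaries

Smooth means $\mathcal C^\infty$. Convergence in $\mathcal C^\infty(V)$ is locally uniform convergence of all derivatives. Measure always means Lebesgue measure. We write $[A;B]$ for the matrix $A$ stacked on $B$. Two DAEs are *ex-equivalent* if they differ by a change of coordinates and left multiplication by a smooth invertible matrix. The three notions defined below are invariant under these operations.

**Definition (regularity).** The DAE $\Xi$ is *regular of index $0$* at $x_p$ if $E(x_p)$ is invertible or $n=0$. It is *regular of index $\nu\ge1$* at $x_p$ if the following hold.

1. The rank of $E$ is a constant $r<n$ near $x_p$. Thus $\Xi$ is locally ex-equivalent to
$$E_1(x)\dot x=F_1(x),\qquad 0=h(x), \tag{2}$$
where $E_1$ has full row rank $r$ and $h$ has $m=n-r$ components.
2. We have $h(x_p)=0$ and $\operatorname{rank}\mathrm Dh(x_p)=m$.
3. The *reduced DAE* $E_1\dot x=F_1$ on the $r$-dimensional manifold $M_1=\{h=0\}$ is regular of index $\nu-1$ at $x_p$.

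This is the geometric reduction method, see Rabier and Rheinboldt (2002) and Chen and Respondek (2022). Near $x_p$ it gives submanifolds $M_1\supset\dots\supset M_\nu=M^*$ with
$$M_{j+1}=\{x\in M_j: F(x)\in E(x)T_xM_j\}.$$
The rank of $E$ on $TM_j$ is constant, and the constraint of the $j$-th reduced DAE represents the class of $F$ modulo $E\,TM_j$. The map $E$ is injective on $TM^*$. The $\mathcal C^1$-solutions are the integral curves of the unique vector field $v$ on $M^*$ with $Ev=F$. In particular, $F\neq0$ off $M^*$. Index one means that $[E_1;\mathrm Dh]$ is invertible at $x_p$.

We always assume $\nu\ge1$ and work in a neighborhood $V$ of $x_p$ on which this description holds. For $p\in M^*$, let $z_p:[0,T(p))\to M^*$ be the maximal forward solution in $V$ starting at $p$. Curves and vector fields tangent to $\ker E$ are called *horizontal*.

**Definition (impulse-free jump).** For $x^-\in V$ and $x^+\in M^*$, the jump $x^-\to x^+$ is *impulse-free* if a horizontal Lipschitz curve in $V$ joins the two points.

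**Definition (singular perturbation).** A *singular perturbation* of $\Xi$ on $V$ is a sequence of smooth maps $E_k:V\to GL(n,\mathbb R)$ converging to $E$ in $\mathcal C^\infty(V)$. Let $x_k$ solve $E_k(x)\dot x=F(x)$ with $x_k(0)=x^-$. The perturbation *produces* the jump $x^-\to x^+$ if, for every $0<T<T(x^+)$:

- for large $k$, the curves $x_k$ exist on $[0,T]$, lie in one compact subset of $V$, and have uniformly bounded lengths;
- $x_k\to z_{x^+}$ uniformly on compact subsets of $(0,T]$.

The first condition excludes impulses and oscillations of unbounded variation. It holds for the perturbation of Chen and Trenn (2021). The subscript $k$ will always denote a member of such a sequence, while $E_1$ keeps its meaning from (2).

A *broken path* is a finite concatenation of integral arcs of smooth horizontal vector fields. We use two classical results.

**(O)** (Sussmann, 1973.) Let $g_1,\dots,g_m$ be smooth vector fields. The classes of points joined by concatenated forward or backward integral arcs of the $g_i$ are immersed submanifolds, to which all $g_i$ are tangent.

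If the $g_i$ form a frame of $\ker E$, a horizontal Lipschitz curve solves $\gamma'=\sum u_i(s)g_i(\gamma)$ with bounded measurable $u_i$. This equation can be solved locally within each class, so by uniqueness $\gamma$ stays in one class. Its endpoints are therefore joined by a broken path that uses only the $g_i$. Broken paths can be parametrized smoothly, so requiring $\mathcal C^1$ curves would give the same impulse-free jumps.

**(C)** (Chow–Rashevskii; see Montgomery, 2002, Chapter 2.) Suppose $\ker E$ is bracket generating on an open set $O$, that is, its sections and their iterated Lie brackets span $\mathbb R^n$ at each point. Then the infimum of the lengths of broken paths in $O$ is a distance, infinite between different components, that induces the usual topology.

## 3. A normal form and exact approximation formulas

The following is the usual radial construction of a tubular neighborhood. Compare the Euler-like vector fields of Bursztyn et al. (2019).

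**Lemma 1.** *Suppose $[E_1;\mathrm Dh]$ is invertible on an open set $W\supseteq M_1$, and let $G$ consist of the last $m$ columns of its inverse. There are an open set $\mathcal T$ with $M_1\subseteq\mathcal T\subseteq W$ and a smooth retraction $\pi:\mathcal T\to M_1$ such that $(\pi,h)$ is a diffeomorphism onto an open subset of $M_1\times\mathbb R^m$.*

*If $\Phi$ denotes the inverse, then $s\mapsto\Phi(p,sw)$, $0\le s\le1$, is the integral curve from $p$ of the horizontal field $Gw$. In these coordinates the forward flow of $-Gh$ is $(p,w)\mapsto(p,e^{-t}w)$.*

*Proof.* Let $\Phi(p,w)$ be the value at $s=1$ of the solution of $y'=G(y)w$, $y(0)=p$, on the open set of pairs for which this solution exists in $W$. Since $\mathrm Dh\,G=I$, we have $h(\Phi(p,w))=w$. Rescaling gives $y(s)=\Phi(p,sw)$.

Let $\mathcal T$ be the open set of $x\in W$ for which the solution of $y'=-G(y)h(x)$, $y(0)=x$, exists in $W$ up to $s=1$, and put $\pi(x)=y(1)$. Then $h(y(s))=(1-s)h(x)$, so $\pi(x)\in M_1$. Time reversal shows that $(\pi,h)$ and $\Phi$ are mutually inverse. Differentiating $\Phi(p,e^{-t}w)$ gives the last claim. ∎

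**Theorem 2.** *A DAE that is regular at $x_p$ has index one if and only if it is locally ex-equivalent to*
$$
\dot\xi_1+\Gamma(\xi)\dot\xi_2=F^*(\xi_1),\qquad 0=\xi_2,\qquad\text{with }\ \Gamma(\xi)\xi_2\equiv0. \tag{3}
$$
*On a cube centered at $x_p$ in these coordinates, $\Gamma\equiv0$ if and only if $\ker E$ is involutive.*

*Proof.* The form (3) clearly has index one. Conversely, take $\xi_1=\pi$ in a chart of $M_1$, and $\xi_2=h$. The $\xi_1$-block of $E_1$ is invertible near $x_p$, so we can normalize $E_1$ to $[I,\Gamma]$. The field $(0,\xi_2)$ is horizontal by Lemma 1, which gives $\Gamma\xi_2=0$. Write $F_1(\xi)=F_1(\xi_1,0)+C(\xi)\xi_2$ and subtract $C$ times the constraint. This gives (3).

If $\Gamma\equiv0$, the kernel is involutive. If the kernel is involutive, each set $\{\xi_1=\text{const}\}$ lies in a leaf, because it is a union of horizontal rays from one point. It has the same dimension as the leaf, so $\Gamma\equiv0$. ∎

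**Theorem 3.** *Let $\Xi$ be regular at $x_p$. Assume that its index is one or that $\ker E$ is involutive near $x_p$. Then there are coordinates $(\xi_1,\xi_2,\xi_3)$, with $\xi_2\in\mathbb R^m$ and with $\xi_3$ absent for index one, that map a neighborhood $V$ of $x_p$ onto a cube centered at $0$ and have the following properties.*

*(i) We have $M^*=\{\xi_2=0,\ \xi_3=0\}$. A point admits an impulse-free jump if and only if $\xi_3=0$. The jump $x^-=(\xi_1^-,\xi_2^-,0)\to x^+=(\xi_1^-,0,0)$ is impulse-free, and it is the only such jump from $x^-$ if $\ker E$ is involutive.*

*(ii) There is a smooth matrix function $E^\sharp$ such that $E+\epsilon E^\sharp$ is invertible on $V$ for all small $\epsilon>0$. In the $\xi$-coordinates, the solution of $(E+\epsilon E^\sharp)\dot x=F$ from $x^-=(\xi_1^-,\xi_2^-,0)$ is*
$$
z_{x^+}(t)+(0,e^{-t/\epsilon}\xi_2^-,0),\qquad 0\le t<T(x^+). \tag{4}
$$

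*Proof. Index one.* Use (3), and replace $0=\xi_2$ by $-\epsilon\dot\xi_2=\xi_2$. Along solutions, $\Gamma\dot\xi_2=-\Gamma\xi_2/\epsilon=0$. This gives (4), and (i) follows from Theorem 2.

*Involutive kernel.* By the Frobenius theorem we may assume that $x=(a,b)\in\mathbb R^r\times\mathbb R^m$ and that (2) reads $\dot a=F_1$, $0=h$. The projection $\operatorname{pr}(a,b)=a$ has constant rank on each $M_j$ and is an immersion on $M^*$. Choose $a=(\xi_1,\xi_3)$ so that $\operatorname{pr}(M^*)=\{\xi_3=0\}$.

By the rank theorem, $M_1\cap\{\xi_3=0\}$ is a submanifold fibered over the $\xi_1$-space. Its fibers have tangent spaces $\ker E\cap TM_1$, and $M^*$ is a section. Hence there are fiber coordinates $\xi_2=(b',b'')$ such that, within $\{\xi_3=0\}$, the set $M_1$ is $\{b'=0\}$ and $M^*$ is $\{\xi_2=0\}$. Horizontal curves are those with constant $a$, so (i) holds.

On $\{\xi_3=0\}$, Hadamard's lemma gives
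$$
F_1=\big(F^*(\xi_1)+C_1\xi_2,\ C_3\xi_2\big),\qquad h=C_hb',\qquad C_3=[C_3',C_3''],
$$
with matrices depending smoothly on $(\xi_1,\xi_2)$. At $x_p$ the matrix $C_h$ is injective, because $\ker E\cap\ker\mathrm Dh$ consists of the $b''$-directions.

We claim that $C_3''(x_p)$ is injective too. Let $e$ be a $b''$-direction in its kernel. Then $e\in\ker E\cap T_{x_p}M_1$, and $\mathrm DF_1e$ is tangent to $\operatorname{pr}(M^*)$. Suppose $e\in T_{x_p}M_j$ with $j<\nu$. Write $\operatorname{pr}(M_j)=\{\varphi(a)=0\}$ locally, with $\varphi$ a submersion. On $M_j$, the function $\mathrm D\varphi(a)F_1(a,b)$ represents $F$ modulo $E\,TM_j$. It is therefore an injective matrix times the constraint defining $M_{j+1}$. Its derivative along $e$ is $\mathrm D\varphi\,\mathrm DF_1e=0$, so $e\in T_{x_p}M_{j+1}$. By induction, $e\in T_{x_p}M^*\cap\ker E=\{0\}$.

We can thus choose a constant matrix $S$ such that $[C_h,SC_3'']$ is invertible at $x_p$. Keep the right-hand side of the DAE and replace the left-hand side by
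$$
\big(\dot\xi_1-\epsilon C_1\dot\xi_2,\quad \dot\xi_3-\epsilon C_3\dot\xi_2,\quad -\epsilon C_h\dot b'-\epsilon S\dot\xi_3\big).
$$
If this expression vanishes, then
$$[C_h+\epsilon SC_3',\ SC_3'']\,(\dot b',\epsilon\dot b'')=0.$$
On a fixed small cube and for all small $\epsilon>0$, this forces $\dot\xi_2=0$ and then $\dot\xi=0$. So the perturbed matrix is invertible. Substituting $\xi_3=0$, $-\epsilon\dot\xi_2=\xi_2$ and $\dot\xi_1=F^*(\xi_1)$ verifies (4). ∎

## 4. Singular perturbed approximation for arbitrary index and kernel

**Theorem 4.** *Let $\Xi$ be regular at $x_p$, of any index $\nu\ge1$. There is a neighborhood $V$ of $x_p$ with the following properties.*

*(a) Let $x^-\in V\setminus M^*$ and $x^+\in M^*$. Some singular perturbation on $V$ produces the jump $x^-\to x^+$ if and only if this jump is impulse-free.*

*(b) Let $A\subseteq V$ and $\Omega:A\to M^*$ be measurable. There is one singular perturbation on $V$ that produces $x\to\Omega(x)$ for almost every $x\in A$ if and only if these jumps are impulse-free for almost every $x\in A$.*

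*In both cases the perturbation can be chosen so that every $\mathcal C^1$-solution of $\Xi$ in $V$ solves every perturbed equation.*

The proof occupies the rest of this section.

### 4.1 Necessity and first reductions

*Proof of "only if".* Suppose $x^-\to x^+$ is produced. Choose $t_k\downarrow0$ so slowly that $x_k(t_k)\to x^+$. Let $\gamma_k:[0,1]\to V$ be the constant-speed parametrization of $x_k|_{[0,t_k]}$. These curves are uniformly Lipschitz and lie in a compact set, and
$$
\int_0^1|E_k(\gamma_k)\gamma_k'|\,ds=\int_0^{t_k}|F(x_k)|\,dt\longrightarrow0 .
$$
Along a subsequence, $\gamma_k\to\gamma$ uniformly and $\gamma_k'\to\gamma'$ weakly-$*$ in $L^\infty$. Hence $E(\gamma)\gamma'=0$ almost everywhere, and $\gamma$ joins $x^-$ to $x^+$. ∎

If $\ker E$ is involutive near $x_p$, Theorem 3 proves the remaining assertions. This includes the cases $m=1$ and $m=n$. From now on we assume
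$$2\le m<n,\qquad\text{so that } n\ge3 \text{ and } 1\le\dim M_1\le n-2 .$$

Use the form (2). Take coordinates $(y_1,y_2)$ centered at $x_p$, with $y_2=h$, in which $M^*$ is a coordinate subspace. Let $V$ be a small open cube centered at $0$, and let $B_0$ be a constant matrix such that $[E_1;B_0]$ is invertible on $\overline V$. All modifications of $E_1$ below are small enough to preserve this.

After shrinking $V$, there is a smooth $r\times n$ matrix function $S$ on $\overline V$ such that
$$
S|_{TM^*}=0,\qquad (E_1+\delta S)|_{TM_1}\ \text{ is invertible for all }\delta>0. \tag{5}
$$
For $\nu=1$ take $S=0$. Otherwise $\bar E(y_1)=E_1|_{TM_1}$ has constant rank, so $\bar Q\bar E=[\bar E_1;0]$ with $\bar Q$ invertible and $\bar E_1$ of full row rank. Since $\ker\bar E\cap TM^*=\{0\}$, some constant matrix $\bar B$ vanishes on $TM^*$ and makes $[\bar E_1;\bar B]$ invertible near $0$. Then $S=\big[\bar Q^{-1}[0;\bar B],\ 0\big]$ satisfies (5).

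Fix a complete Riemannian metric on $V$, with norm $\|\cdot\|$ and length $\operatorname{len}$. All lengths below refer to it. Curves of bounded length from a fixed point then stay in a compact subset of $V$ and have bounded Euclidean length. Divergence and volume remain Euclidean.

Let $N$ be a submanifold. A broken path from $p\in N$ along fields $Z_1,\dots,Z_\ell$ has the endpoint
$$e^{t_\ell Z_\ell}\circ\dots\circ e^{t_1Z_1}(p).$$
Call the path *transversal* if this expression, as a function on $N\times\mathbb R^\ell$, is a submersion at the given $(p,t)$. Let $\mathcal R(N,c)$ be the open set of endpoints of transversal broken paths from $N$ of length less than $c$.

**Lemma 5.** *(i) A compact subset of $\mathcal R(N,c)$ remains in $\mathcal R(N,c)$ when $E_1$ is replaced by any sufficiently close $E_1'$.*

*(ii) If $E_1|_{TM_1}$ is invertible and $N$ is open in $M_1$, then $\mathcal R(N,c)$ contains the endpoint of every broken path from $N$ of length less than $c$.*

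*Proof.* (i) Replace $Z_i$ by $[E_1';B_0]^{-1}(0,B_0Z_i)$. This field is horizontal for $E_1'$ and close to $Z_i$. Restrict the endpoint map to a small $n$-dimensional slice on which it is a diffeomorphism. Every sufficiently $\mathcal C^1$-close map is still a local diffeomorphism and covers a fixed neighborhood of the endpoint. The lengths remain less than $c$. Finitely many such neighborhoods cover the compact set.

(ii) We have $TM_1\oplus\ker E=\mathbb R^n$ along $M_1$. So the path becomes transversal if we prepend $m$ arcs of duration zero along a frame of $\ker E$. ∎

### 4.2 Boundary layers

In Sections 4.2–4.4 we assume that $E_1|_{TM_1}$ is invertible. By (5), an arbitrarily small change of $E_1$ achieves this.

We need a smooth matrix $B$ such that $[E_1;B]$ is invertible on $V$ and $B=\mathrm Dh$ near $M_1$. Let $G_0$ consist of the last $m$ columns of $[E_1;B_0]^{-1}$. The matrix $H=\mathrm Dh\,G_0$ is invertible on $M_1$. Choose a smooth $\chi:V\to[0,1]$, equal to $1$ near $M_1$ and supported in the open set where $H(y_1,sy_2)$ is invertible for all $s\in[0,1]$. Put
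$$\tilde H(y)=H(y_1,\chi(y)y_2),\qquad B=\mathrm Dh+(\tilde H-H)B_0 .$$
Then $BG_0=\tilde H$ is invertible everywhere, so $B$ has the required properties.

Write
$$[E_1;B]^{-1}=[P,G],\qquad f=PF_1,\qquad Y_0=-Gh .$$
The field $f$ is tangent to $M_1$, and there it is the vector field of the reduced DAE. Let $\mathcal T,\pi,\Phi$ be given by Lemma 1 on a neighborhood of $M_1$ where $B=\mathrm Dh$.

For a smooth $R:V\to GL(m,\mathbb R)$ equal to $I$ near $M_1$, consider
$$
[E_1;-\epsilon R^{-1}B]\,\dot x=F(x),\qquad\text{that is,}\qquad \dot x=f-\tfrac1\epsilon GRh. \tag{6}
$$
The leading matrix is invertible, and it tends to $[E_1;0]$ in $\mathcal C^\infty(V)$ as $\epsilon\to0$. The next lemma is a version of Tikhonov's theorem with a length estimate.

**Lemma 6.** *Suppose the forward orbit of $-GRh$ from $x$ has length $L$ and converges to $p\in M_1$. Suppose the solution $z$ of $\dot z=f(z)$, $z(0)=p$, exists on $[0,T]$. Then the solution $x_\epsilon$ of (6) from $x$ exists on $[0,T]$ for small $\epsilon$. It converges to $z$ uniformly on compact subsets of $(0,T]$, and*
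$$\operatorname{len}(x_\epsilon|_{[0,t]})\le L+\operatorname{len}(z|_{[0,t]})+o(1)\qquad\text{uniformly in }t\le T .$$

*Proof.* Let $\mathcal N$ be the image under $\Phi$ of a compact neighborhood of $z([0,T])$ in $M_1$ times a small closed ball about $0$, chosen so that $R=I$ on $\mathcal N$. Fix $s$ so large that the given orbit lies in the interior of $\mathcal N$ from time $s$ on. Then $\pi=p$ along that part of the orbit.

The curve $\tau\mapsto x_\epsilon(\epsilon\tau)$ converges to this orbit in $\mathcal C^1[0,s]$. After time $\epsilon s$, and as long as $x_\epsilon\in\mathcal N$, we have
$$\dot h=-h/\epsilon,\qquad \dot\pi=(\mathrm D\pi\,f)(\Phi(\pi,h))=f(\pi)+O(|h|).$$
Here $\int|h|\,dt=O(\epsilon)$ and $\pi(x_\epsilon(\epsilon s))\to p$. Gronwall's inequality gives $\pi(x_\epsilon)-z\to0$ uniformly. Thus $x_\epsilon$ stays in $\mathcal N$ up to time $T$ and converges as claimed.

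The length on $[0,\epsilon s]$ is at most $L+o(1)$. The length on $[\epsilon s,t]$ is at most
$$\int_{\epsilon s}^t\|f(x_\epsilon)\|\,dt'+C\,|h(x_\epsilon(\epsilon s))|,$$
where $C$ depends only on $\mathcal N$. Let $\epsilon\to0$, using dominated convergence, and then let $s\to\infty$. ∎

### 4.3 Transport of densities

A *density* is a smooth nonnegative function with compact support in $V$.

**Lemma 7.** *Fix the fields and durations of a broken path. Suppose the resulting path $\gamma_x$ exists for every starting point $x$ in the support of a density $\rho$. Then there are a smooth horizontal field $Y$, supported in the union of these paths, and a density $\sigma$, supported in the set of their endpoints, with*
$$
\operatorname{div}Y=\rho-\sigma,\qquad \int\sigma=\int\rho,\qquad \int\|Y\|\le\int\rho(x)\operatorname{len}(\gamma_x)\,dx .
$$
*For a single forward arc of a field $Z$, the field $Y$ is a nonnegative multiple of $Z$.*

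*Proof.* For one arc of duration $t_1\ge0$, let $\rho_t$ be the push-forward of $\rho\,dx$ by $e^{tZ}$. It satisfies $\partial_t\rho_t+\operatorname{div}(\rho_tZ)=0$. Take $Y=\big(\int_0^{t_1}\rho_t\,dt\big)Z$ and $\sigma=\rho_{t_1}$. For several arcs, repeat the construction and add the fields. ∎

We say that $Y$ *moves* $\rho$ to $\sigma$ at *cost* $\int\|Y\|$.

Suppose each point of $\operatorname{supp}\rho$ is joined to an open set $\beta$ by a broken path of length less than $\alpha$ inside an open set $O$. The same fields and durations work for nearby points. By a partition of unity, $\rho$ can therefore be moved into $\beta$ by a field compactly supported in $O$, at cost at most $\alpha\int\rho$.

**Lemma 8.** *Let $Y$ be smooth and compactly supported, with flow $\phi_t$, and let $\operatorname{div}Y=\rho-\sigma$ for densities $\rho,\sigma$. Let $U\supseteq\operatorname{supp}\sigma$ be open, and put $\tau(x)=\inf\{t\ge0:\phi_t(x)\in U\}$. For every Borel function $w\ge0$,*
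$$
\int\rho(x)\int_0^{\tau(x)}w(\phi_t(x))\,dt\,dx\le\int_V w. \tag{7}
$$
*In particular, $\tau<\infty$ almost everywhere on $\{\rho>0\}$.*

*Proof.* Put $\mathcal J(t,y)=\det\mathrm D\phi_{-t}(y)>0$. Let $I(y)$ be the interval of those $t\ge0$ for which $\phi_{-s}(y)\notin U$ for all $s\in[0,t]$. The substitution $y=\phi_t(x)$ bounds the left side of (7) by
$$\int w(y)\int_{I(y)}\rho(\phi_{-t}(y))\,\mathcal J(t,y)\,dt\,dy .$$
Outside $U$ we have $\rho=\operatorname{div}Y$. By Liouville's formula, the inner integrand is $-\partial_t\mathcal J$. The inner integral is therefore at most $\mathcal J(0,y)=1$. For the last claim take $w=1$, since $V$ is bounded. ∎

### 4.4 Construction of the fast vector field

**Proposition 9.** *For $j=1,\dots,J$, let $N_j$ be open in $M_1$, and let $K_j\subseteq\mathcal R(N_j,c_j)$ be pairwise disjoint compact sets. Let $\eta>0$. After an arbitrarily small change of $E_1$, compactly supported in $V\setminus M_1$, one can choose $B$ and $R$ in (6) with the following property. Apart from a set of initial points of total measure less than $\eta$, the orbit of $-GRh$ from each $x\in K_j$ converges to a point of $N_j$ and has length less than $c_j+2$.*

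*Proof.* **Step 1: making the kernel bracket generating.** After removing sets of arbitrarily small measure, we may assume that the compact sets $K_j$ miss $M_1$. Take linear coordinates $(a,b)$ with $b=B_0x$. Then $E_1=E_a[I,-\Theta]$ with $E_a$ invertible, and the kernel is spanned by
$$g_i=\partial_{b_i}+\sum_{l=1}^r\Theta_{li}\,\partial_{a_l},\qquad i=1,\dots,m .$$
Put
$$\Delta(\Theta)=\det\big(g_1,\dots,g_m,\operatorname{ad}_{g_1}g_2,\dots,\operatorname{ad}_{g_1}^rg_2\big).$$
Let $\Theta^0$ have the entries $\Theta^0_{l2}=b_1^l/l!$ and zeros elsewhere. Then $\Delta(\Theta^0)=\pm1$.

Fix a cutoff function compactly supported in $V\setminus M_1$ and equal to $1$ near $\bigcup K_j$. On its support, approximate $\Theta$, together with any prescribed number of derivatives, by a polynomial matrix $\Theta^1$. The function $\Delta((1-s)\Theta^1+s\Theta^0)$ is polynomial in $(x,s)$ and equals $\pm1$ at $s=1$. For all small $s>0$ it is therefore a nonzero polynomial in $x$, whose zero set is closed and null.

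Use the cutoff to replace $\Theta$ by $(1-s)\Theta^1+s\Theta^0$ near $\bigcup K_j$. By Lemma 5(i), the hypothesis on the $K_j$ persists. Shrink the $K_j$ once more, with total loss so far less than $\eta/2$. They now have pairwise disjoint open neighborhoods
$$O_j\subseteq\mathcal R(N_j,c_j)\setminus M_1$$
on which the kernel is bracket generating. Define $B,G,Y_0,\mathcal T,\pi,\Phi$ as in Section 4.2 for the modified $E_1$. Balls in $O_j$ refer to the distance in **(C)**. Choose densities $\rho_j\le1$ supported in $O_j$ and equal to $1$ on $K_j$.

**Step 2: disjoint lanes.** Fix $0<\alpha<1$ with $J\alpha(5\operatorname{vol}V+2)<\eta/2$. Define
$$
\mathcal T_j=\{x\in\mathcal T\setminus M_1:\ \pi(x)\in N_j,\ \text{the forward $Y_0$-orbit of $x$ has length}<\alpha\}.
$$
This set is open and forward invariant under $Y_0$. Let $d_j(x)$ be the infimum of the lengths of broken paths in $V$ from $x$ to $\mathcal T_j$. From any point of $N_j$, an arbitrarily short arc of a field $Gw$ leads into $\mathcal T_j$. Hence $d_j<c_j$ on $O_j$. Also, $d_j$ is $1$-Lipschitz for the distance of $O_j$, so it is continuous there.

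Cover $\operatorname{supp}\rho_j$ by finitely many balls of radius $\alpha/2$. From each center $q$ choose a broken path to $\mathcal T_j$ of length less than $d_j(q)+\alpha$. Continue it along $Y_0$, and include the limit point in $M_1$. We call the result a *lane of class $j$*. By Lemma 1, it is a finite union of compact smooth arcs.

We now move the centers slightly, one after another, keeping the fields and durations fixed. The strict inequalities persist, and the balls of radius $\alpha$ about the new centers still cover $\operatorname{supp}\rho_j$. We claim that the centers can be chosen so that the lanes are pairwise disjoint and meet $M_1$ only at their limit points.

Indeed, the position at each finite time $s$ is $\Psi_s(q)$, where $\Psi_s$ is a composition of flows. The centers whose lanes meet a set $\Sigma$ at a finite time lie in the image of the piecewise smooth map $(s,y)\mapsto\Psi_s^{-1}(y)$, $y\in\Sigma$. Both $M_1$ and the earlier lanes have dimension at most $n-2$, so these images are null. The limit point depends on $q$ through a submersion to $M_1$. As $\dim M_1\ge1$, it differs from the earlier limit points for almost every $q$. This proves the claim.

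Let $\Lambda_j$ be the union of the lanes of class $j$.

**Step 3: collecting the mass.** For each center $q$ of class $j$, choose a ball $\beta_q$ about $q$, of radius at most $\alpha$, whose closure misses all $\Lambda_l$ with $l\ne j$. Write $\rho_j=\sum_q\rho_{j,q}$, where the density $\rho_{j,q}$ is supported in the ball of radius $\alpha$ about $q$. Move $\rho_{j,q}$ into $\beta_q$, inside $O_j$, at cost at most $\alpha\int\rho_{j,q}$. Let $Y_j'$ be the sum over $q$ of these fields.

**Step 4: thin tubes.** Let $U_j$ and $\hat U_j$ be the open Euclidean neighborhoods of $\Lambda_j$ of radii $\lambda$ and $3\lambda$. Choose smooth functions $0\le\chi_j\le1$, equal to $1$ on $U_j$ and supported in $\hat U_j$, with $|\nabla\chi_j|\le C/\lambda$. Since $\operatorname{vol}\hat U_j=O(\lambda^{n-1})$ and $n\ge3$,
$$\int(\chi_j+|\nabla\chi_j|)=O(\lambda^{n-2})\longrightarrow0\qquad(\lambda\to0).$$
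The fields $Y_j'$ are already fixed. We can therefore choose $\lambda$ so small that:

- the sets $\hat U_j$ are pairwise disjoint and relatively compact in $V$;
- $\hat U_l$ misses $\beta_q$ whenever $q$ has class $j\neq l$;
- for every $j$,
$$
\sum_{l\ne j}\int\big(\chi_l+|Y_j'\cdot\nabla\chi_l|\big)<\alpha. \tag{8}
$$

**Step 5: sending the mass along the lanes.** For each center $q$ of class $j$, take a small neighborhood of $q$ in $\beta_q$. Choose it so that the lane from each of its points, with the same fields and durations, lies in $U_j$. We also require that the broken part of this lane misses $M_1$, ends in $\mathcal T_j$, and has length less than $d_j(q)+\alpha$.

Move the density collected in $\beta_q$ into this neighborhood, staying inside $\beta_q$. Then move it along the broken part of the lane.

All fields and densities used so far have compact support in $V\setminus M_1$. Choose $\kappa>0$ such that $|h|>3\kappa$ on all these supports. Finally, move the densities along $Y_0$ until they are supported in $\{|h|<\kappa\}$.

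Let $Y_j$ be the sum of $Y_j'$ and all fields of class $j$ from this step. It is horizontal and has the following properties.

1. Its support is a compact subset of $(O_j\cup U_j)\setminus M_1$, and $Y_j=Y_j'$ on $\hat U_l$ for $l\ne j$.
2. We have $\operatorname{div}Y_j=\rho_j-\sigma_j$, where the density $\sigma_j$ is supported in $\{|h|<\kappa\}$.
3. On $\{|h|\le3\kappa\}$, the field $Y_j$ is a nonnegative multiple of $Y_0$ and vanishes outside $\mathcal T_j$. In particular, $|h|$ does not increase along $Y_j$ there.

The four moves of $\rho_{j,q}$ cost at most $\alpha$, $\alpha$, $d_j(q)+\alpha$ and $\alpha$ per unit mass. On $\operatorname{supp}\rho_{j,q}$ we have $d_j(q)\le d_j+\alpha$. Hence
$$
\int\|Y_j\|\le\int\rho_j\,(d_j+5\alpha). \tag{9}
$$

**Step 6: most orbits are short and avoid the other classes.** Let $\phi_t$ be the flow of $Y_j$, and let $\tau$ be the entrance time into $\{|h|<\kappa\}$. By Lemma 8, $\tau<\infty$ almost everywhere on $\{\rho_j>0\}$. Such an orbit is not constant, so $Y_j\ne0$ along it. By property 3, it crosses $\{|h|=\kappa\}$ transversally at a point of $\mathcal T_j$. Thus $\tau$ is continuous at its initial point $x$, and its length $L(x)$ up to time $\tau(x)$ satisfies $L(x)\ge d_j(x)$.

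Apply (7) with $w=\|Y_j\|$ and use (9). This gives
$$\int\rho_j(L-d_j)\le5\alpha\operatorname{vol}V .$$
The integrand is nonnegative. So $L\le d_j+1$ on $K_j$, outside a set of measure at most $5\alpha\operatorname{vol}V$.

If the orbit of $x$ meets $U_l$, with $l\neq j$, by time $\tau(x)$, then
$$\chi_l(x)+\int_0^{\tau(x)}|Y_j\cdot\nabla\chi_l|(\phi_t(x))\,dt\ge1 .$$
By (7), property 1 and (8), the points of $K_j$ for which this happens for some $l\ne j$ have measure less than $\alpha$.

Choose a compact set $K_j'\subseteq K_j$ that avoids all these exceptional sets and satisfies $\operatorname{vol}(K_j\setminus K_j')\le\alpha(5\operatorname{vol}V+2)$. The sets
$$C_j=\{\phi_t(x):x\in K_j',\ 0\le t\le\tau(x)\}$$
are compact. They are also pairwise disjoint. Indeed, a point of $C_j\cap C_l$ would lie in neither $U_l$ nor $U_j$, so by property 1 it would lie in $O_j\cap O_l=\emptyset$.

**Step 7: the matrix $R$.** Write $Y_j=-Gu_j$. Wherever $Y_j\neq0$, both unit vectors $\hat u=u_j/|u_j|$ and $\hat h=h/|h|$ are defined. By property 3, they agree if in addition $|h|\le3\kappa$.

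Let $t_*=\max_{K_j'}\tau$. Then $|h\circ\phi_{t_*}|\le\kappa$ on $C_j$. Choose pairwise disjoint, relatively compact open neighborhoods $W_j$ of the $C_j$ such that $Y_j\neq0$ and $|h\circ\phi_{t_*}|<2\kappa$ on $\overline{W_j}$. Let $\vartheta:V\to[0,1]$ be smooth, equal to $0$ on $\{|h|\le\kappa\}$ and to $1$ on $\{|h|\ge2\kappa\}$. Put
$$\psi_s(x)=\phi_{s\,t_*\vartheta(x)}(x),\qquad x\in\overline{W_j},\quad 0\le s\le1 .$$
The field $Y_j$ does not vanish at these points. Moreover $|h\circ\psi_1|\le2\kappa$. This follows from the choice of $W_j$ if $|h(x)|\ge2\kappa$, and from property 3 otherwise. Hence $\hat h\circ\psi_1=\hat u\circ\psi_1$.

Following $\hat h\circ\psi_s$ forward in $s$, and then $\hat u\circ\psi_s$ backward, gives a homotopy of unit vector functions on $\overline{W_j}$ from $\hat h$ to $\hat u$. It is stationary on $\{|h|\le\kappa\}$. Sampling it finely gives smooth unit vector functions
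$$e_0=\hat h,\ e_1,\ \dots,\ e_\ell=\hat u,\qquad e_i^Te_{i+1}>0,$$
which all agree on $\{|h|\le\kappa\}$. Take a smooth function $0\le\zeta\le1$, supported in $W_j$ and equal to $1$ on $C_j$. Each matrix
$$I+\zeta\,(e_{i+1}-e_i)e_i^T$$
has determinant $1-\zeta+\zeta e_i^Te_{i+1}>0$, and it maps $e_i$ to $e_{i+1}$ on $C_j$. The ordered product $R_j$ of these matrices is smooth and invertible on $V$. It equals $I$ outside $W_j$ and on $\{|h|\le\kappa\}$, and $R_j\hat h=\hat u$ on $C_j$.

Set $R=R_1\cdots R_J$. Then $-GRh$ is a positive multiple of $Y_j$ on $C_j$, and it equals $Y_0$ on $\{|h|\le\kappa\}$. Its orbit from $x\in K_j'$ follows the $Y_j$-orbit to a point of $\mathcal T_j$ with $|h|=\kappa$. It then follows $Y_0$ and converges to a point of $N_j$. Its length is at most $d_j(x)+1+\alpha<c_j+2$. The total discarded measure is less than $\eta$. ∎

### 4.5 Proof of sufficiency in Theorem 4

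We return to the original $E_1$, of arbitrary index.

*Part (b).* Fix a frame $g_1,\dots,g_m$ of $\ker E$. Each finite word in these fields defines a smooth endpoint map on an open subset of $M^*\times\mathbb R^\ell$. By Sard's theorem, the critical values of these countably many maps form a null set. By **(O)**, almost every $x\in A$ is therefore the endpoint of a *transversal* broken path from $M^*$ that starts at $\Omega(x)$. Discard the other points of $A$.

Let $c(x)$ be the least positive integer such that $x\in\mathcal R(N,c(x))$ for every open neighborhood $N$ of $\Omega(x)$ in $M^*$. It is finite. It is measurable, because it suffices to test the sets $N$ of a countable base.

Fix $k\ge1$. Let $T_k(x)$ be the largest element of $\{0,1/k,2/k,\dots,k\}$ that is less than $T(\Omega(x))$. Call two curves on $[0,T]$ *close* if, for all $t\le T$, their positions at time $t$ and their lengths on $[0,t]$ differ by less than $1/k$. For solutions of a smooth ODE, closeness to a given curve is an open condition on the initial point.

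By countable subdivision and inner regularity, there are disjoint compact sets $K_1,\dots,K_J\subseteq A$ such that:

- $\operatorname{vol}(A\setminus\bigcup K_j)<2^{-k}$;
- on $K_j$, the functions $c$ and $T_k$ have constant values $c_j$ and $T^j$;
- $\Omega(K_j)\subseteq N_j^*$, where $N_j^*$ is the open set of $p\in M^*$ for which $z_p$ exists on $[0,T^j]$ and is close to one fixed solution $z^j$.

In particular, $K_j\subseteq\mathcal R(N_j^*,c_j)$.

Replace $E_1$ by $E_1+\delta S$, with $\delta>0$ so small that these inclusions persist (Lemma 5(i)). By (5), the reduced DAE is now an ODE on $M_1$, and its vector field equals $v$ on $M^*$. Let $N_j\supseteq N_j^*$ be the open set of points of $M_1$ whose solutions exist on $[0,T^j]$ and are close to $z^j$. Then $K_j\subseteq\mathcal R(N_j,c_j)$.

Apply Proposition 9 with $\eta=2^{-k}$. It does not change the ODE on $M_1$. By Lemma 6, for each non-exceptional $x\in\bigcup K_j$ and all small $\epsilon$, the solution of (6) from $x$ exists on $[0,T_k(x)]$ and satisfies
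$$
\begin{aligned}
|x_\epsilon(t)-z_{\Omega(x)}(t)|&<3/k, &&1/k\le t\le T_k(x),\\
\operatorname{len}(x_\epsilon|_{[0,t]})&<c(x)+5+\operatorname{len}(z_{\Omega(x)}|_{[0,t]}), &&0\le t\le T_k(x).
\end{aligned} \tag{10}
$$
By dominated convergence, for every sufficiently small $\epsilon$ these estimates fail on a subset of $A$ of measure less than $3\cdot2^{-k}$. Let $E_k$ be the leading matrix of (6) for such an $\epsilon$.

We have made three successive changes of $E$: the term $\delta S$, the change in Proposition 9, and the block $-\epsilon R^{-1}B$. Each can be made arbitrarily small once the preceding ones are fixed. We can thus arrange that $E_k\to E$ in $\mathcal C^\infty(V)$.

By the Borel–Cantelli lemma, almost every $x\in A$ satisfies (10) for all large $k$. Since $T_k(x)\to T(\Omega(x))$ and the metric is complete, the jump $x\to\Omega(x)$ is produced. On $M^*$ the vector field in (6) is $v$, so the $\mathcal C^1$-solutions are preserved.

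*Part (a).* By **(O)**, there is a broken path from $x^+$ to $x^-$. Let $c$ exceed its length. For each $k$ repeat the construction above with a single class, taking $z^1=z_{x^+}$ and a time horizon that tends to $T(x^+)$ as $k\to\infty$.

After the change $\delta S$, the perturbed fields from the proof of Lemma 5(i) give a path of length less than $c$ from $x^+$ to a point within $1/k$ of $x^-$. By Lemma 5(ii), this point lies in the open set $\mathcal R(N_1,c)$. Let $K_1$ be a closed ball about it in this set, of radius at most $1/k$, and take $\eta<\operatorname{vol}K_1$. Proposition 9 and Lemma 6 yield a singular perturbation $E_k$ and points $x_k^-\to x^-$ whose solutions satisfy (10), with $x^+$ and $c$ in place of $\Omega(x)$ and $c(x)$.

It remains to move $x_k^-$ to $x^-$. Choose a smooth function $\zeta$, compactly supported in $V\setminus M^*$, with $\zeta(x^-)=1$. Put
$$\theta_k(x)=x+\zeta(x)(x_k^--x^-).$$
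For large $k$, this is a diffeomorphism of $V$ that fixes $M^*$, and $\theta_k\to\mathrm{id}$ in $\mathcal C^\infty$. Since $F\ne0$ off $M^*$, the matrix
$$
Q_k=I+\frac{(F-F\circ\theta_k)(F\circ\theta_k)^T}{|F\circ\theta_k|^2},
$$
taken to be $I$ outside $\operatorname{supp}\zeta$, is smooth and tends to $I$. It satisfies $Q_k(F\circ\theta_k)=F$. After discarding finitely many terms,
$$\tilde E_k=Q_k\,(E_k\circ\theta_k)\,\mathrm D\theta_k$$
is a singular perturbation that agrees with $E_k$ near $M^*$. Its solution from $x^-$ is the image under $\theta_k^{-1}$ of the previous solution from $x_k^-$. Hence it produces $x^-\to x^+$. ∎

## 5. Examples

**Example 1 (index one, no INWF).** Consider
$$\dot x_3-x_2\dot x_1=-x_3,\qquad 0=x_1,\qquad 0=x_2 .$$
The kernel is a contact distribution, so the **(INWF)** does not exist. Lemma 1 gives $\xi_1=x_3-\frac12x_1x_2$ and $\xi_2=(x_1,x_2)$. The form (3) is
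$$\dot\xi_1+\tfrac12(x_1\dot x_2-x_2\dot x_1)=-\xi_1,\qquad 0=\xi_2 .$$
The perturbed solution is $(e^{-t}\xi_1^-,e^{-t/\epsilon}\xi_2^-)$. It gives the consistency projector $x\mapsto(0,0,x_3-\frac12x_1x_2)$.

**Example 2 (index two, non-involutive kernel).** Consider
$$\dot x_3-x_2\dot x_1=x_1,\qquad \dot x_4-x_3\dot x_1=0,\qquad 0=x_2,\qquad 0=x_3 .$$
The reduced DAE is $0=x_1$, $\dot x_4=0$. So the system is regular of index two at $0$, the set $M^*$ is the $x_4$-axis, and all solutions are constant.

The kernel is spanned by $g_1=\partial_2$ and $g_2=\partial_1+x_2\partial_3+x_3\partial_4$, with $[g_1,g_2]=\partial_3$ and $[\partial_3,g_2]=\partial_4$. By **(C)**, every jump in the cube $V$ is impulse-free. By Theorem 4, *every* measurable map $\Omega:V\to M^*$ is produced almost everywhere by some singular perturbation.

This example also shows the limits of Theorem 4(b). Write $x_k(t;x)$ for the perturbed solution from $x$.

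*"Almost every" cannot be replaced by "every".* If all jumps are produced, then $\Omega=\lim_k x_k(1;\cdot)$ is a Borel map. A measurable map need not be Borel.

*Locally uniform convergence can be impossible even for a smooth projector.* Take $\Omega(x)=(0,0,0,x_4)$ and a point $x^-$ with $x_3^-\ne0$. Suppose a perturbation produces $x^-\to\Omega(x^-)$, and that $x_k(t;x)\to\Omega(x)$ locally uniformly on $(0,\infty)\times V$.

Let $\gamma$ be the horizontal limit curve from Section 4.1. Along a subsequence, each of its points has the form $\gamma(s)=\lim x_k(s_k;x^-)$ with $s_k\to0$. By the flow property,
$$\Omega(\gamma(s))=\lim x_k\big(1-s_k;x_k(s_k;x^-)\big)=\lim x_k(1;x^-)=\Omega(x^-).$$
So $\gamma_4$ is constant. Horizontality gives $\gamma_3\gamma_1'=0$, and then $\gamma_3\gamma_3'=\gamma_2\gamma_3\gamma_1'=0$. Thus $\gamma_3$ is a nonzero constant, and $\gamma$ cannot reach $M^*$. This is a contradiction.

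## 6. Conclusions

Near a regular point of a nonlinear DAE, impulse-free jumps coincide with the jumps produced by singular perturbations of $E$, where the perturbed solutions are required to have bounded length and to stay in a compact set. This holds for every index and without involutivity. If the index is one or the kernel is involutive, a perturbation affine in $\epsilon$ gives an exact formula from every point that admits such a jump. In general, every measurable choice of impulse-free jumps occurs almost everywhere for a suitable perturbation. So when impulse-free jumps are not unique, approximability by ODEs cannot select among them, and a selection requires information about the neglected dynamics.
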